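# Stability of the Inverse Unscented Kalman Filter: Model-Level Conditions and an Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In counter-adversarial tracking, a defender runs an inverse filter to estimate what an attacker's filter has inferred about it. The existing stability theorem for the inverse unscented Kalman filter (I-UKF) requires bounded state-transition and observation functions, together with bounds on unknown matrices and on the filters' own covariances. We analyze the same filter without approximation, under conditions on the model alone. We first show that a bounded state transition suffices when the observation functions grow at most polynomially. We then prove a global error bound for unbounded models, which may be unstable and only partially observed by the attacker. This bound is governed by one number, the cycle radius. Near linear models the criterion is exact: with a non-zero observation matrix for the defender, the I-UKF is stable under all small non-linear perturbations of a detectable model if and only if that matrix has full column rank and the cycle radius is below one. Otherwise, an arbitrarily small smooth non-linearity can make its mean-squared error grow exponentially while the attacker's filter remains stable. Sharing one forward gain among the sigma points removes both restrictions.

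## I. Introduction

A cognitive sensor, such as an adaptive radar, chooses its actions from its estimate of a target's state. A target that wishes to anticipate these actions must estimate that estimate. Krishnamurthy and Rangaswamy [2] formulated this task as inverse Bayesian filtering and derived the inverse Kalman filter (I-KF). For non-linear models, Singh, Mishra and Chattopadhyay [1] introduced the I-UKF, which passes sigma points through an entire step of the attacker's unscented Kalman filter (UKF).

The main guarantee of [1], its Theorem 2, deduces exponential mean-squared boundedness of the I-UKF's error from eight conditions, labelled C1–C8 there. They require bounded state-transition and observation functions, which excludes even linear dynamics. They also impose invertible Jacobians, uniform bounds on random covariances, and bounds on unknown matrices that absorb the linearization errors. The analysis identifies the forward gain and covariance computed by the defender with those of the attacker.

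This paper removes those hypotheses and determines, near linear models, exactly when forward stability passes to the I-UKF.

### A. Prior Art

The method of [1] combines the stochastic Lyapunov lemma of Reif et al. [6] with the unknown matrix approach of Xiong et al. [7]. The same approach underlies the guarantees for inverse cubature and quadrature filters [4]. The I-UKF theorem in the later dissertation [5, Theorem 5.2] also relies on it.

For forward filters, Karvonen et al. [8] obtained conditions that can be checked before the filter is run. They assume linear measurements and a uniform contraction of the error. Almost linear models have been studied for the extended Kalman filter (EKF) in the small-noise limit [9]. These results do not cover the I-UKF, whose state transition contains a state-dependent gain.

The closest ideas come from ensemble filtering. Tong, Majda and Kelly [10] observed that a Kalman update with any covariance does not expand the norm defined by the observations. They deduced boundedness when the dynamics contract that norm. We also treat the predicted covariance as nearly arbitrary, but replace norm contraction by an exact multi-step criterion. Kelly, Majda and Tong [11] constructed a dissipative model on which an ensemble filter diverges because its update amplifies the state. Our converse uses the same kind of amplification, produced here by the variation of the forward gain across sigma points.

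### B. Our contributions

**1) Bounded dynamics.** The mean-squared conclusion of [1, Theorem 2] holds, for moments of every order, whenever the state transition is bounded and the observation functions have polynomial growth (Theorem 2).

**2) Unbounded dynamics.** We prove a pathwise error bound for arbitrary initial errors, with an explicit rate (Theorem 3). It needs no differentiability and no bound on the I-UKF's predicted covariance. It remains valid when the attacker's filter differs from the assumed one.

**3) An exact threshold.** We give a necessary and sufficient condition for the I-UKF to be stable under all small perturbations of a detectable linear model (Theorem 4).

**4) A robust variant.** With a shared forward gain, the filter is stable near every detectable linear model. From moderate initial errors, the original filter obeys the same bound for an exponentially long time (Theorem 5).

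Sections II and III describe the model and the filters. Section IV states the results, Section V gives examples, and Section VI concludes. Proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. For $W\succ0$, $|u|_W=(u^TWu)^{1/2}$, with induced norm $\|\cdot\|_W$. The numerical radius of $M$ is $\operatorname{nr}(M)=\max|y^HMy|$ over complex unit vectors $y$. A matrix is Schur stable if its spectral radius is below one. The letter $c$ and the symbol $O(\cdot)$ involve deterministic constants that may change from line to line.

## II. System Model

The defender's state $x_k\in\mathbb R^{n_x}$, the attacker's measurement $y_k\in\mathbb R^{n_y}$ and the defender's measurement $a_k\in\mathbb R^{n_a}$ satisfy

$$x_{k+1}=f(x_k)+w_k,\qquad y_k=h(x_k)+v_k,\qquad a_k=g(\hat x_k)+\epsilon_k. \tag{1}$$

Here $\hat x_k$ is the attacker's estimate, and $f,h,g$ are Borel functions. The noises are independent centred Gaussian vectors with covariances $Q,R,\Sigma_\epsilon\succ0$.

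The defender knows $\{x_j,a_j\}_{j\le k}$ and forms an estimate $z_k$ of $\hat x_k$. The initial values $x_0,\hat x_0,z_0$ are square integrable and independent of the noises. We put

$$u_k=\hat x_k-x_k,\qquad m_k=z_k-x_k,\qquad e_k=\hat x_k-z_k=u_k-m_k.$$

Thus $u_k$ is the forward error and $e_k$ is the inverse error.

## III. Inverse UKF

### A. Forward UKF

In dimension $n$, the sigma points of $(s,\Sigma)$ are $s$, with weight $\kappa/(n+\kappa)$, and $s\pm\sqrt{n+\kappa}\,[\sqrt\Sigma]_{(:,i)}$, each with weight $1/(2(n+\kappa))$. We assume $\kappa\ge0$, as in all experiments of [1]. The factor $\sqrt\Sigma$ is the Cholesky factor, or a fixed measurable choice when $\Sigma$ is singular. Block-diagonal matrices are factored blockwise. We denote weighted means and covariances by $\operatorname{av}$ and $\operatorname{cov}$.

Let $\xi_i$ be the sigma points of $(s,\Sigma)$, and let $\xi_i'$ be those of $(s^-,\Sigma^-)$. One forward step is

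$$\begin{aligned}
&s^-=\operatorname{av}f(\xi_i), &&\Sigma^-=\operatorname{cov}[f(\xi_i)]+Q,\\
&\hat y=\operatorname{av}h(\xi_i'), &&S=\operatorname{cov}[h(\xi_i')]+R,\\
&K(s,\Sigma)=\operatorname{cov}[\xi_i',h(\xi_i')]S^{-1}, &&U(s,\Sigma)=\Sigma^--KSK^T .
\end{aligned}$$

With $\tilde f(s,\Sigma,x',v)=s^-+K(s,\Sigma)(h(x')+v-\hat y)$, the attacker computes $\hat x_{k+1}=\tilde f(\hat x_k,\Sigma_k,x_{k+1},v_{k+1})$ and $\Sigma_{k+1}=U(\hat x_k,\Sigma_k)$. Its error evolves through the map

$$T(u;x,w,v,\Sigma)=\tilde f(x+u,\Sigma,f(x)+w,v)-f(x)-w. \tag{2}$$

### B. I-UKF

The I-UKF of [1] stores $z_k$, its covariance $P_k$, and a substitute $\Sigma_k^*$ for $\Sigma_k$. Let $(s_j,\nu_j)$ be the sigma points of $((z_k,0),\operatorname{diag}(P_k,R))$, with parameter $\bar\kappa\ge0$ and centre $j=0$. The recursion is

$$\begin{aligned}
&t_j=\tilde f(s_j,\Sigma_k^*,x_{k+1},\nu_j),\qquad z^-_{k+1}=\operatorname{av}t_j,\qquad P^-_{k+1}=\operatorname{cov}[t_j],\\
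&\bar S=\operatorname{cov}[g(t_j)]+\Sigma_\epsilon,\qquad \bar K=\operatorname{cov}[t_j,g(t_j)]\bar S^{-1},\\
&z_{k+1}=z^-_{k+1}+\bar K\big(a_{k+1}-\operatorname{av}g(t_j)\big),\qquad P_{k+1}=P^-_{k+1}-\bar K\bar S\bar K^T .
\end{aligned} \tag{3}$$

The matrix $\Sigma^*_{k+1}$ is an average of the matrices $U(s_j,\Sigma_k^*)$. Any convex combination is allowed. Hence $\Sigma_k^*$ belongs to the deterministic set $\mathcal S_k$ defined by

$$\mathcal S_0=\{\Sigma_0^*\},\qquad \mathcal S_{k+1}=\bigcup_{\Sigma\in\mathcal S_k}\operatorname{conv}\{U(s,\Sigma):s\in\mathbb R^{n_x}\}.$$

The matrices $\Sigma_0,\Sigma_0^*,P_0\succ0$ are fixed, and constants may depend on them. The attacker's initial covariance and scaling parameter may differ from those assumed by the defender.

### C. Shared-gain I-UKF

Write $s_j^-,\hat y_j,K^{(j)}$ for the forward quantities computed from $(s_j,\Sigma_k^*)$. The *shared-gain I-UKF* replaces $t_j$ in (3) by

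$$t_j=s_j^-+K^{(0)}\big(h(x_{k+1})+\nu_j-\hat y_j\big)$$

and is otherwise unchanged. Treating the forward gain as a parameter is the convention of the I-KF [2] and the inverse EKF [3].

## IV. Performance Analyses

Following [6], a process $\zeta_k$ is *exponentially bounded in mean square* if $\mathbb E|\zeta_k|^2\le c\lambda^k\mathbb E|\zeta_0|^2+c'$ for some constants $c,c'$ and $\lambda\in(0,1)$. We work with a pathwise property.

**Definition 1.** An inverse filter *inherits stability* if there are constants $c$ and $\lambda\in(0,1)$ such that, for all initial values, all noise realizations, every sequence $\{\hat x_k\}$ and all $k\ge1$,

$$|e_k|\le c\lambda^k|m_0|+c\sum_{j=1}^k\lambda^{k-j}d_j,\qquad d_j=1+|u_j|+|w_{j-1}|+|\epsilon_j|. \tag{4}$$

Suppose (4) holds and $\sup_k\mathbb E|u_k|^p<\infty$ for some $p\ge1$. Minkowski's inequality and $|m_0|\le|e_0|+|u_0|$ then give

$$(\mathbb E|e_k|^p)^{1/p}\le c\lambda^k(\mathbb E|e_0|^p)^{1/p}+c_p .$$

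The case $p=2$ is exponential mean-squared boundedness. Likewise, if $|u_k|$ almost surely grows no faster than $\sqrt{\log k}$, so does $|e_k|$. Since $\{\hat x_k\}$ is arbitrary in (4), the attacker may use any stable filter.

### A. Forward UKF

**Definition 2.** The model $f(x)=Ax+\phi(x)$, $h(x)=Cx+\psi(x)$, $g(x)=Gx+\chi(x)$ is an *$\eta$-perturbation* of $(A,C,G)$ if, for all $x,x'$,

$$|\phi(x)-\phi(x')|+|\psi(x)-\psi(x')|\le\eta(1+|x-x'|),\qquad|\chi(x)|\le\eta .$$

**Theorem 1 (Stability of forward UKF).** *Let $(A,C)$ be detectable. There are $\eta>0$, $c$ and $\lambda\in(0,1)$ such that, for every $\eta$-perturbation, the forward UKF satisfies*

$$|u_k|\le c\lambda^k|u_0|+c\sum_{j=1}^k\lambda^{k-j}(1+|w_{j-1}|+|v_j|).$$

*Proof:* See Appendix B. ∎

### B. I-UKF

We begin with the setting of [1], in which $f$ is bounded.

**Theorem 2 (Bounded dynamics).** *Let the attacker use a UKF. Suppose that $f$ is bounded and that $h$ and $g$ have at most polynomial growth. There are constants $c,r$ such that, for all initial values and all $k\ge1$,*

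$$|e_k|\le c\,(1+|w_{k-1}|+|v_k|+|\epsilon_k|)^r .$$

*One may take $r=1$ if $h$ is bounded and $g$ has at most linear growth.*

*Proof:* See Appendix B. ∎

A bounded $f$ therefore erases any initial error in one step. For unbounded $f$ errors can accumulate, and the following number measures their growth.

**Definition 3.** Let $J,N\succeq0$ be non-zero matrices with the same kernel. The *cycle radius* of $F$ is

$$\Lambda(F;J,N)=\sup\left(\prod_{i=1}^n\frac{|q_{i+1}^TJFq_i|}{q_i^TNq_i}\right)^{1/n}. \tag{5}$$

The supremum is over all $n\ge1$ and real vectors $q_1,\dots,q_n\notin\ker J$, with $q_{n+1}=q_1$. We call the quantity being maximized the *mean* of the cycle.

For $J,N\succ0$, Lemma 2 in Appendix A gives the computable estimates

$$\operatorname{nr}(M)/\sqrt2\le\Lambda(F;J,N)\le\operatorname{nr}(M),\qquad M=N^{-1/2}JFN^{-1/2}. \tag{6}$$

**Theorem 3 (Stability of I-UKF).** *Suppose the following conditions hold, with $T$ given by (2) and all inequalities uniform in $x,u,w,v,s$.*

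**D1.** *$g(x)=Gx+\chi(x)$, where $J=G^T\Sigma_\epsilon^{-1}G\succ0$ and $|\Sigma_\epsilon^{-1/2}\chi(x)|\le\delta$.*

**D2.** *There are a matrix $F$ and constants $b,\ell,k_0$ such that $|T|\le b(1+|u|+|w|+|v|)$ for $\Sigma\in\mathcal S_k$, $k<k_0$, and*

$$|T-Fu|_J\le\ell|u|_J+b(1+|w|+|v|)\qquad\text{for }\Sigma\in\mathcal S_k,\ k\ge k_0 .$$

**D3.** *The matrix $N\succ0$ satisfies $N\preceq J+JK(s,\Sigma)RK(s,\Sigma)^TJ$ for $\Sigma\in\mathcal S_k$, $k\ge k_0$.*

**D4.** *With $\gamma^2$ the condition number of $J^{-1/2}NJ^{-1/2}$,*

$$\lambda_0:=\Lambda(F;J,N)+2\gamma\big[\ell+\delta(\|F\|_J+\ell)\big]<1 .$$

*Then the I-UKF inherits stability, with any rate $\lambda\in(\lambda_0,1)$.*

*Proof:* See Appendix C. ∎

Condition D2 says that one step of the forward error is approximately linear for large errors. Condition D3 always holds with $N=J$, in which case $\gamma=1$. No condition refers to a realized trajectory. Section V verifies them for non-linearities that are not small.

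### C. Exact threshold

For a detectable pair $(A,C)$, let $K_\infty$ be the steady-state Kalman gain, and put

$$F=(I-K_\infty C)A,\qquad J=G^T\Sigma_\epsilon^{-1}G,\qquad N=J+JK_\infty RK_\infty^TJ. \tag{7}$$

**Theorem 4 (Necessary and sufficient condition).** *Let $(A,C)$ be detectable, let $G\ne0$, and let the attacker use a UKF.*

**(a)** *Suppose that $G$ has full column rank and $\Lambda(F;J,N)<1$. There is $\eta>0$ such that, for every $\eta$-perturbation, the I-UKF inherits stability and $e_k$ is exponentially bounded in mean square.*

**(b)** *Suppose that $G$ does not have full column rank, or that $\Lambda(F;J,N)\ge1$. For every $\eta>0$ there are an $\eta$-perturbation and a square-integrable $z_0$ such that $u_k$ is exponentially bounded in mean square, but*

$$\mathbb E|e_k|^2\ge\theta^k\quad\text{for some }\theta>1\text{ and all large }k .$$

*The perturbation can be chosen with $f$ infinitely differentiable, $h$ linear and $g(x)=Gx$.*

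*Proof:* See Appendix D. ∎

Part (b) does not contradict [1, Theorem 2], because its $f$ is unbounded. The instability comes from the product of $K^{(j)}-K^{(0)}$ with the forward innovation. When $z_k$ is far from $x_k$, this product reshapes $P^-_{k+1}$, however small the non-linearity is. Accordingly, the $z_0$ in part (b) takes very large values with small probabilities. The next result shows that removing this product restores stability.

**Theorem 5 (Shared gain and long horizons).** *Let $(A,C)$ be detectable and let $G$ be arbitrary. There are $\eta_0,c,c_1>0$ and $\lambda\in(0,1)$ such that the following hold for every $\eta$-perturbation with $0<\eta\le\eta_0$.*

**(a)** *The shared-gain I-UKF inherits stability.*

**(b)** *If the attacker uses a UKF and $|u_0|,|m_0|\le c_1/\eta$, the original I-UKF satisfies (4) for all $1\le k\le n$ with probability at least $1-cn\exp(-c_1/\eta^2)$.*

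*Proof:* See Appendix E. ∎

**Remark 1 (Almost sure boundedness).** Theorem 2 of [1] also asserts boundedness with probability one, which in [6] means $\sup_k|e_k|<\infty$ almost surely. If $g$ has Lipschitz constant $L>0$, this fails under model (1) unless the attacker's gains $K_k$ tend to zero.

To see this, fix $B$ and condition on the past and on $w_{k-1}$. Then $\hat x_k$ is Gaussian with covariance $K_kRK_k^T$, and

$$e_k=\hat x_k-\bar Kg(\hat x_k)-\bar K\epsilon_k+\text{const}.$$

If $\|\bar K\|\ge1/(2L)$, the term $\bar K\epsilon_k$ makes $|e_k|>B$ with probability bounded below. Otherwise, given $\epsilon_k$, the event $|e_k|\le B$ confines $\hat x_k$ to a set of diameter at most $4B$. The probability of leaving that set is bounded below whenever $\|K_k\|$ is. The conditional Borel–Cantelli lemma now gives $\sup_k|e_k|=\infty$ almost surely on $\{\limsup_k\|K_k\|>0\}$.

## V. Examples

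### A. Bounded non-linearities of any size

Let $f(x)-Ax$ and $h$ be bounded, and let $g(x)=Gx$ with $J\succ0$. Assume $\Lambda(A;J,J)<1$. Lemma 2(b), with all $P_i=0$, shows that $A$ is Schur stable. Choose $W\succ0$ with $\rho=\|A\|_W<1$. Minkowski's inequality gives

$$\sqrt{\operatorname{tr}(W\Sigma^-)}\le\rho\sqrt{\operatorname{tr}(W\Sigma)}+c .$$

By Lemma 1(a), all forward covariances and gains are therefore bounded, and $T=Au+O(1+|w|+|v|)$. The forward UKF is stable, and Theorem 3 applies with $F=A$, $N=J$ and $\ell=\delta=0$.

For instance, $J=I$ and $A=\begin{bmatrix}0&a\\0&0\end{bmatrix}$ give $\Lambda=|a|/2$. Our condition is then $|a|<2$, whereas norm contraction would require $|a|<1$.

### B. Expanding dynamics

Let $h(x)=g(x)=x$, $R=rI$, $\Sigma_\epsilon=\sigma^2I$ and $Q\succeq qI$. Let $f$ have Lipschitz constant $L_f$. Then $U\preceq rI$, $\|I-K\|\le(1+q/r)^{-1}$, and

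$$T=(I-K)(s^--f(x)-w)+Kv .$$

Take $F=0$, $N=J$ and $\ell=L_f/(1+q/r)$. Both filters are stable whenever $L_f<(1+q/r)/2$. An accurate sensor thus permits arbitrarily large Lipschitz constants.

### C. Constant-velocity tracking

Let $A=\begin{bmatrix}1&1\\0&1\end{bmatrix}$, $C=[1\ \ 0]$ and $K_\infty=[\mu_1\ \ \mu_2]^T$. If the defender observes only the position estimate, Theorem 4(b) applies. If $G=I$ and $\Sigma_\epsilon=\sigma^2I$, the cycle consisting of $[1\ \ 1]^T$ gives

$$\Lambda\ge\frac{3-2(\mu_1+\mu_2)}{2+R(\mu_1+\mu_2)^2/\sigma^2}.$$

This exceeds one when the gains are small, so full observation does not ensure robustness. The shared-gain filter is robust in both cases.

## VI. Summary

We replaced the unknown matrix conditions for the I-UKF by conditions on the model and extended its stability theory to unbounded dynamics. Near a detectable linear model with $G\ne0$, robust stability is equivalent to full column rank of $G$ together with a cycle radius below one. A shared forward gain removes both requirements.

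The analysis assumes non-negative weights and constant positive definite noise covariances. The admissible perturbation sizes in Theorems 1, 4 and 5 are not computed explicitly. We leave open whether the divergence in Theorem 4(b) can always be obtained from a deterministic initial estimate.

## Appendix A: Preliminaries to the Proofs

### A. The measurement update

**Lemma 1.** *The recursion (3) has the following properties.*

**(a)** *For every matrix $L$,*

$$0\preceq P_{k+1}\preceq\operatorname{cov}[t_j-Lg(t_j)]+L\Sigma_\epsilon L^T .$$

*Moreover, $P_{k+1}\preceq P^-_{k+1}$ and $\bar K\Sigma_\epsilon\bar K^T\preceq P^-_{k+1}$. The analogous statements hold for the forward and shared-gain updates.*

**(b)** *$P^-_{k+1}\succeq K^{(0)}R(K^{(0)})^T$.*

**(c)** *If $g(x)=Gx+\chi(x)$ with $G^TG=I$, $\Sigma_\epsilon=I$ and $|\chi|\le\delta$, then*

$$\|I-\bar KG-(I+P^-_{k+1})^{-1}\|\le\delta,\qquad\|\bar K\|\le1+\delta,\qquad P_{k+1}\preceq(1+\delta^2)I .$$

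*Proof:* (a) The right-hand side is positive semidefinite and equals $P_{k+1}+(L-\bar K)\bar S(L-\bar K)^T$. Take $L=\bar K$ and $L=0$, and use $\bar S\succeq\Sigma_\epsilon$.

(b) The points with $\nu_j\neq0$ have $s_j=z_k$. They are mapped to $t_0\pm\sqrt{n_x+n_y+\bar\kappa}\,K^{(0)}[\sqrt R]_{(:,i)}$. Since

$$(y+y')(y+y')^T+(y-y')(y-y')^T\succeq2y'y'^T,$$

their contribution to the covariance is at least $K^{(0)}R(K^{(0)})^T$.

(c) Let $\omega_j$ be the weights. Let $Z$ and $X$ have columns $\sqrt{\omega_j}(t_j-\operatorname{av}t_j)$ and $\sqrt{\omega_j}(\chi(t_j)-\operatorname{av}\chi(t_j))$, so that $\|X\|\le\delta$. Put

$$Y_0=GZ,\quad Y=Y_0+X,\quad B=(I+YY^T)^{-1},\quad B_0=(I+Y_0Y_0^T)^{-1}.$$

Then $\bar K=ZY^TB$. The matrix $\bar K_0=ZY_0^TB_0$ satisfies $G\bar K_0=I-B_0$ and $I-\bar K_0G=(I+P^-_{k+1})^{-1}$. We have

$$G\bar K=I-B-XY^TB,\qquad B_0-B=B_0(XY^T+Y_0X^T)B .$$

It follows that

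$$G(\bar K-\bar K_0)=B_0Y_0X^TB-(I-B_0)XY^TB .$$

The singular value decomposition gives $\|B_0Y_0\|,\|Y^TB\|\le1/2$. As $G$ is an isometry, $\|\bar K-\bar K_0\|\le\delta$ and $\|\bar K_0\|\le1$. This proves the first two bounds. The third is (a) with $L=G^T$. ∎

### B. The cycle radius

Part (b) below bounds a joint spectral radius in the sense of [13]. It parallels the classical inequality $\|M^n\|\le2\operatorname{nr}(M)^n$, which follows from the power inequality [14].

**Lemma 2.** *Let $J,N\succ0$ and $\Lambda=\Lambda(F;J,N)$.*

**(a)** *The estimates (6) hold.*

**(b)** *If $n\ge1$, $P_i\succeq0$ and $J+JP_iJ\succeq N$, then*

$$\|(I+P_nJ)^{-1}F\cdots(I+P_1J)^{-1}F\|_N\le2\Lambda^n .$$

*Proof:* (a) After a change of variables, $\Lambda$ is the supremum of the geometric mean of $|q_{i+1}^TMq_i|$ over cycles of unit vectors. Write $M=M_s+M_a$ for the symmetric and skew-symmetric parts. Cycles of length one give $\Lambda\ge\|M_s\|$.

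If $M_a\ne0$, take an invariant plane on which $M_a$ attains its norm. Choose an orthonormal basis $q_1,q_2$ of this plane with $q_2^TM_sq_1=0$. The resulting cycle gives $\Lambda\ge\|M_a\|$. Hence $\|M\|\le2\Lambda$ and

$$\operatorname{nr}(M)\le(\|M_s\|^2+\|M_a\|^2)^{1/2}\le\sqrt2\Lambda .$$

For the upper bound, traverse a given cycle twice and change signs so that every $q_{i+1}^TMq_i$ is non-negative. The geometric mean is at most the arithmetic mean. If $\hat q_l$ is the unitary discrete Fourier transform of the doubled cycle, then

$$\sum_iq_{i+1}^TMq_i\le\sum_l|\hat q_l^HM\hat q_l|\le\operatorname{nr}(M)\sum_i|q_i|^2 .$$

(b) Let $y_i=(I+P_iJ)^{-1}Fy_{i-1}$, and assume $y_n\ne0$. Then

$$y_i^TJFy_{i-1}=y_i^T(J+JP_iJ)y_i\ge|y_i|_N^2 .$$

With $q_i=N^{1/2}y_i/|y_i|_N$, this gives $|y_i|_N\le|q_i^TMq_{i-1}|\,|y_{i-1}|_N$. The case $n=1$ follows from $\|M\|\le2\Lambda$. For $n\ge2$,

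$$\frac{|y_n|_N}{|y_0|_N}\le|Mq_{n-1}|\,|M^Tq_1|\prod_{i=1}^{n-2}|q_{i+1}^TMq_i| .$$

Let the unit vector $q$ bisect the smaller angle between the lines spanned by $Mq_{n-1}$ and $M^Tq_1$. Then

$$|Mq_{n-1}|\,|M^Tq_1|\le2\,|q^TMq_{n-1}|\,|q_1^TMq| .$$

Apply the definition of $\Lambda$ to the cycle $(q_1,\dots,q_{n-1},q)$. ∎

### C. Perturbed Riccati recursions

Consider a linear system with $R\succ0$, $(A,C)$ detectable and $(A,Q^{1/2})$ stabilizable. Let $\mathcal R$ map one filtered Kalman covariance to the next. We use the following standard facts [12, Sec. 4.4]. The map $\mathcal R$ is continuous and order preserving. Its iterates converge from every positive semidefinite matrix to the same limit $\Sigma_\infty$. The matrix $(I-K_\infty C)A$ is Schur stable.

**Lemma 3.** *For every $\beta$ there is $\beta'$ with the following property. For each $\alpha\in(0,1]$ there are $\alpha'>0$ and $k_1$ such that any finite or infinite sequence $X_k\succeq0$ with $\|X_0\|\le\beta$ and*

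$$\|X_{k+1}-\mathcal R(X_k)\|\le\alpha'\quad\text{whenever }\|X_k\|\le\beta'$$

*satisfies $\|X_k\|\le\beta'$ for all $k$, and $\|X_k-\Sigma_\infty\|\le\alpha$ for $k\ge k_1$.*

*Proof:* We may assume $\beta\ge\|\Sigma_\infty\|+1$. Put $\beta'=1+\sup_{k\ge0}\|\mathcal R^k(\beta I)\|$. By monotonicity, there is $k_1\ge1$ such that $\|\mathcal R^k(X)-\Sigma_\infty\|\le\alpha/2$ for all $k\ge k_1$ and $0\preceq X\preceq\beta I$.

By uniform continuity, a sufficiently small $\alpha'$ ensures $\|X_k-\mathcal R^k(X_0)\|\le\alpha/2$ for $k\le2k_1$. This proves the claims up to time $2k_1$ and gives $\|X_{k_1}\|\le\beta$. Restart the argument at times $k_1,2k_1,\dots$. ∎

**Lemma 4.** *Let $(A,C)$ be detectable. For each $\alpha\in(0,1]$ there are $\eta_\alpha\in(0,\alpha]$ and $k_\alpha$ such that every $\eta$-perturbation with $\eta\le\eta_\alpha$ satisfies, for $\Sigma\in\mathcal S_k$,*

$$K(s,\Sigma)=O(1),\qquad K(s,\Sigma)-K(s',\Sigma)=O(\eta), \tag{8}$$

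$$K(s,\Sigma)=K_\infty+O(\alpha)\quad\text{if }k\ge k_\alpha, \tag{9}$$

$$s^-=f(s)+O(\eta),\qquad\hat y=h(s^-)+O(\eta), \tag{10}$$

$$T=(I-KC)(Au-w)+Kv+O\big(\eta(1+|u|+|w|)\big). \tag{11}$$

*In (11), $K=K(x+u,\Sigma)$. The implied constants do not depend on $\alpha,\eta,k$ or the arguments. The same holds for the attacker's own recursion.*

*Proof:* Take $\beta'$ from Lemma 3 with $\beta=\max(\|\Sigma_0\|,\|\Sigma_0^*\|)$. If $\|\Sigma\|\le\beta'$, the sigma points lie within a bounded distance of $s$. Thus $f(\xi_i)=f(s)+A(\xi_i-s)+O(\eta)$, and similarly for $h(\xi_i')$. This proves (10).

Since $S\succeq R$, it also shows that $K(s,\Sigma)$ and $U(s,\Sigma)$ are within $O(\eta)$ of the linear Kalman gain and of $\mathcal R(\Sigma)$, respectively. The estimate for $U$ is preserved by convex combinations over $s$. Lemma 3 now gives (8) and (9).

Finally, for $s=x+u$ and $x'=f(x)+w$,

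$$s^--x'=Au-w+O(\eta(1+|u|)),$$

$$\hat y-h(x')=C(s^--x')+O(\eta(1+|s^--x'|)).$$

Substitution in (2) gives (11). ∎

## Appendix B: Proofs of Theorems 1 and 2

*Proof of Theorem 1:* With $F$ from (7), choose $W\succ0$ such that $\|F\|_W<1$. By (9) and (11), for $k\ge k_\alpha$,

$$|u_{k+1}|_W\le(\|F\|_W+c\alpha)|u_k|_W+c(1+|w_k|+|v_{k+1}|).$$

Fix $\alpha$ so that the coefficient is below one. For the finitely many earlier steps, (8) and (11) give the same inequality with a constant coefficient. Iteration proves the theorem. ∎

*Proof of Theorem 2:* Let $|f|\le\delta_f$. For every $(s,\Sigma)$ we have $|s^-|\le\delta_f$ and $\Sigma^-\preceq\delta_f^2I+Q$. The points $\xi_i'$ therefore lie in a fixed ball, so $\hat y$ is bounded. By Lemma 1(a), $K(s,\Sigma)$ is bounded too.

In the step from $k-1$ to $k$, it follows that

$$|x_k|\le\delta_f+|w_{k-1}|,\quad|\hat x_k|\le c(1+|h(x_k)|+|v_k|),\quad|t_j|\le c(1+|h(x_k)|).$$

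Lemma 1(a) also gives $\|\bar K\|\le c\max_j|t_j|$. Both assertions follow by inserting these bounds into

$$e_k=\hat x_k-\operatorname{av}t_j-\bar K\big(g(\hat x_k)+\epsilon_k-\operatorname{av}g(t_j)\big).\qquad∎$$

## Appendix C: Proof of Theorem 3

Put $m^-_{k+1}=z^-_{k+1}-x_{k+1}$. The update in (3) is exactly

$$m_{k+1}=(I-\bar KG)m^-_{k+1}+\bar K\big(Gu_{k+1}+\chi(\hat x_{k+1})-\operatorname{av}\chi(t_j)+\epsilon_{k+1}\big). \tag{12}$$

Once the points $t_j$ are given, this update commutes with linear changes of coordinates. Multiply states by $J^{1/2}$ and the defender's measurements by $\Sigma_\epsilon^{-1/2}$. Then $J=G^TG=I$ and $\Sigma_\epsilon=I$, while $\Lambda$ and $\gamma$ are unchanged.

By Lemma 1(c), the matrices $P_k$ are uniformly bounded. Hence $|s_j-z_k|+|\nu_j|\le c$. Also,

$$t_j-x_{k+1}=T(s_j-x_k;x_k,w_k,\nu_j,\Sigma_k^*).$$

Averaging D2 therefore gives, for $k\ge k_0$,

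$$|m^-_{k+1}-Fm_k|\le\ell|m_k|+cd_{k+1}.$$

Combining this with (12) and Lemma 1(c), we obtain

$$m_{k+1}=(I+P^-_{k+1})^{-1}Fm_k+r_k,\qquad|r_k|\le\big[\ell+\delta(\|F\|+\ell)\big]|m_k|+cd_{k+1}.$$

Lemma 1(b) and D3 give $I+P^-_{k+1}\succeq N$. By Lemma 2(b), a product of $n$ consecutive matrices $(I+P^-_{k+1})^{-1}F$ has spectral norm at most $2\gamma\Lambda^n$. This holds for every realization, regardless of how these matrices depend on $m_k$. Consequently, with $\Lambda^0=1$,

$$|m_k|\le V_k:=2\gamma\Big(\Lambda^{k-k_0}|m_{k_0}|+\sum_{i=k_0}^{k-1}\Lambda^{k-1-i}|r_i|\Big).$$

The majorant satisfies

$$V_{k+1}=\Lambda V_k+2\gamma|r_k|\le\lambda_0V_k+cd_{k+1}.$$

For $k<k_0$, the first part of D2 and (12) give $|m_{k+1}|\le c(|m_k|+d_{k+1})$. Iterating these inequalities bounds $|m_k|$ by the right-hand side of (4). Since $|e_k|\le|m_k|+d_k$, the theorem follows. ∎

## Appendix D: Proof of Theorem 4

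### A. Sufficiency

By Lemma 4, conditions D1 and D2 hold with $F$ from (7), $k_0=k_\alpha$ and $\delta,\ell=O(\alpha)$. Since $N\succ0$, (9) shows that D3 holds with $(1-c\alpha)N$ in place of $N$. This replacement divides $\Lambda$ by $1-c\alpha$ and leaves $\gamma$ unchanged. Thus D4 holds for small $\alpha$, and Theorems 1 and 3 prove (a).

For (b), we find a growing orbit of Kalman updates and then construct $f$ so that the I-UKF follows it. We may assume that $\eta$ is small enough for Theorem 1, which gives the assertion about $u_k$.

### B. An expanding cycle

The matrix $I-K_\infty C$ is invertible, because it equals $(I+\Sigma_\infty^-C^TR^{-1}C)^{-1}$, where $\Sigma_\infty^-$ is the steady-state predicted covariance. Hence $F'=(I-K_\infty C)A'$ ranges over a neighbourhood of $F$ as $A'$ ranges over a neighbourhood of $A$.

We can choose $A'$ arbitrarily close to $A$ so that $F'$ has a cycle with mean greater than one:

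- If $\Lambda\ge1$, take $F'=(1+\alpha)F$ with $\alpha>0$.
- If $0\ne q''\in\ker G$, choose $F'$ so that $q'=F'q''$ satisfies $Jq'\ne0$. For $q=q'+tq''$, the quantity $q^TNq=q'^TNq'$ is positive and fixed, whereas $q^TJF'q=q'^TJF'q'+t\,q'^TJq'\to\infty$.

Next, move $A,A',C$ slightly so that $A$ and $A'$ are invertible and $C\ne0$. Detectability is an open condition. The gain $K_\infty$ is continuous in $(A,C)$, by (9) applied to linear perturbations. The chosen cycle therefore still has mean greater than one. We keep the same names for the modified matrices.

### C. A growing orbit

Run the linear Kalman filter for $(A,C)$ from $\Sigma_0^\circ=\Sigma_0^*$. Let $\Sigma_k^\circ\succ0$ be its covariances. Let $K_k$ and $S_k$ be its gain and innovation covariance in the step from $k$ to $k+1$. Put

$$F_k=(I-K_kC)A',\qquad\Xi_k=K_kRK_k^T,\qquad N_k=J+J\Xi_kJ .$$

Each $F_k$ is invertible, $F_k\to F'$, and $N_k\to N$.

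Extend the cycle periodically and move its $k$-th vector by at most $1/(k+1)$. We can thus obtain vectors $q_k$ with

$$CA'q_k\ne0,\qquad q_{k+1}^TJF_kq_k\ne0\qquad(k\ge0).$$

Indeed, each condition excludes the zero set of a non-zero polynomial, so independent uniform displacements satisfy all of them almost surely.

For $\tau\in(0,1)$, define

$$p_0=q_0,\qquad p_{k+1}=\tau\,\frac{q_{k+1}^TJF_kp_k}{q_{k+1}^TN_kq_{k+1}}\,q_{k+1}.$$

Then $|p_k|^{1/k}$ converges to $\tau$ times the cycle mean. Fix $\tau$ so that

$$\lim_{k\to\infty}|p_k|^{1/k}>1. \tag{13}$$

Each $p_k$ is $\tau^k$ times a non-zero vector independent of $\tau$. By excluding countably many values of $\tau$, we also make the $p_k$ distinct.

Let $y=Jp_{k+1}$ and $y'=F_kp_k-p_{k+1}-\Xi_kJp_{k+1}$. Then

$$y^Ty'=(\tau^{-1}-1)\,p_{k+1}^TN_kp_{k+1}>0 .$$

The matrix $\Pi_k=y'y'^T/(y^Ty')+I-yy^T/|y|^2$ is positive definite and maps $y$ to $y'$. Therefore

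$$p_{k+1}=\big(I+(\Xi_k+\Pi_k)J\big)^{-1}F_kp_k . \tag{14}$$

Finally, define

$$P_0^\circ=P_0,\qquad P^\circ_{k+1}=\big((\Xi_k+\Pi_k)^{-1}+J\big)^{-1},\qquad M_k=\Pi_k^{1/2}(P_k^\circ)^{-1/2}.$$

These matrices satisfy $M_kP_k^\circ M_k^T=\Pi_k$.

### D. Prescribing the variation of the gain

Put $l_k=C^TS_k^{-1}CA'p_k$. This vector is non-zero because $(A'p_k)^Tl_k>0$.

**Claim 1.** *There is a homogeneous quadratic map $\varphi_k:\mathbb R^{n_x}\to\mathbb R^{n_x}$, with Jacobian $E_k(\zeta)$, such that*

$$\Gamma_k(\zeta)=E_k(\zeta)\Sigma_k^\circ A^T+A\Sigma_k^\circ E_k(\zeta)^T$$

*satisfies*

$$(I-K_kC)\big(A\zeta-\Gamma_k(\zeta)l_k\big)=M_k\zeta\quad\text{for all }\zeta. \tag{15}$$

*Proof:* Drop the index $k$. We need $\Gamma(\zeta)l=B\zeta$, where $B=A-(I-KC)^{-1}M$. Let $b=\Sigma^\circ A^Tl\ne0$, and define

$$H(r)=\frac{rb^T+br^T}{|b|^2}-\frac{(r^Tb)\,bb^T}{|b|^4}.$$

This matrix is symmetric, is linear in $r$, and satisfies $H(r)b=r$.

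Put $W=H(B^Tl/2)$ and $B'=B-A\Sigma^\circ W$. Let $r_i^T$ be the $i$-th row of $B'$, and set $[\varphi(\zeta)]_i=\frac12\zeta^TH(r_i)\zeta$. Then $E(\zeta)b=B'\zeta$. Moreover, $B'^Tl=B^Tl-Wb=B^Tl/2$, so

$$E(\zeta)^Tl=H(B'^Tl)\zeta=W\zeta .$$

Hence $\Gamma(\zeta)l=B'\zeta+A\Sigma^\circ W\zeta=B\zeta$. ∎

### E. Construction of the model

Fix a smooth function $\vartheta$ with values in $[0,1]$, equal to one on $|x|\le1/2$ and zero on $|x|\ge1$. For $n\ge1$, let

$$\Phi_n(x)=\sum_{k=0}^{n-1}\vartheta\!\left(\frac{x-p_k}{\rho_n}\right)\big[(A-A')(x-p_k)+\varphi_k(x-p_k)\big].$$

Choose $\rho_n$ so small that the closed balls of radius $\rho_n$ about $p_0,\dots,p_{n-1}$ are disjoint and exclude the origin. The quadratic terms contribute $O(\rho_n)$ to the derivative, so we may also require

$$\|\nabla\Phi_n\|\le(1+\sup|\nabla\vartheta|)\,\|A-A'\|+\eta/4 .$$

Define

$$f(x)=A'x+\sum_{n\ge1}D_n\Phi_n(x/D_n),\qquad h(x)=Cx,\qquad g(x)=Gx .$$

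The scales $D_n\ge1$ increase so fast that the summands are supported in disjoint annuli tending to infinity. Then $f$ is smooth, $f(0)=0$, and the bound on $\nabla f-A'$ does not depend on the scales. If the changes in Appendix D-B are small enough, this model is an $\eta$-perturbation of the original one.

Let $\Omega_n$ be an event of probability at least $1/2$ on which $x_0$, $\hat x_0$ and the noises up to time $n$ are bounded by a constant. By Lemma 1(a), the forward covariances and gains up to time $n$ are bounded in terms of the Lipschitz constant of $f$. Thus $x_k$ and $\hat x_k$, for $k\le n$, are bounded on $\Omega_n$ independently of all the scales.

In the next claim, $D=D_n$. Constants may depend on $n$, but not on any scale.

**Claim 2.** *If $z_0=Dp_0$ and $D$ is sufficiently large, then on $\Omega_n$, for $k\le n$,*

$$z_k=Dp_k+O(1),\qquad P_k=P_k^\circ+O(D^{-1}),\qquad\Sigma_k^*=\Sigma_k^\circ+O(D^{-1}).$$

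*Proof:* The claim holds at $k=0$. Assume it at some $k<n$. Then $s_j=Dp_k+\zeta_j$ with $\zeta_j=O(1)$. For large $D$, all forward sigma points generated from the $s_j$ lie in the region $|\zeta|\le D\rho_n/2$ on which

$$f(Dp_k+\zeta)=DA'p_k+A\zeta+D^{-1}\varphi_k(\zeta).$$

The third central moments of the sigma points vanish. Consequently,

$$s_j^-=DA'p_k+A\zeta_j+O(D^{-1}),$$

$$\Sigma_j^-=A\Sigma_k^*A^T+Q+D^{-1}\Gamma_k(\zeta_j)+O(D^{-2}). \tag{16}$$

Because $h$ is linear, $K^{(j)}=\mathcal K(\Sigma_j^-)$, where $\mathcal K(X)=XC^T(CXC^T+R)^{-1}$. The derivative of $\mathcal K$ in the direction $Y$ is $(I-\mathcal K(X)C)YC^T(CXC^T+R)^{-1}$. Hence

$$K^{(j)}=K^*+D^{-1}(I-K_kC)\Gamma_k(\zeta_j)C^TS_k^{-1}+O(D^{-2}).$$

Here $K^*=\mathcal K(A\Sigma_k^*A^T+Q)=K_k+O(D^{-1})$ does not depend on $j$.

Substitute these expansions into $t_j=(I-K^{(j)}C)s_j^-+K^{(j)}(Cx_{k+1}+\nu_j)$ and apply (15). The result is

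$$t_j=t^*+M_k\zeta_j+K_k\nu_j+O(D^{-1}),$$

where $t^*=D(I-K^*C)A'p_k+K^*Cx_{k+1}$ does not depend on $j$. It follows that

$$z^-_{k+1}=DF_kp_k+O(1),\qquad P^-_{k+1}=\Pi_k+\Xi_k+O(D^{-1}).$$

Since $g$ is linear,

$$z_{k+1}=(I+P^-_{k+1}J)^{-1}z^-_{k+1}+\bar Ka_{k+1},\qquad P_{k+1}=\big((P^-_{k+1})^{-1}+J\big)^{-1}.$$

We have $\bar Ka_{k+1}=O(1)$, so (14) proves the first two assertions at time $k+1$. By (16), every $U(s_j,\Sigma_k^*)$ equals $\Sigma^\circ_{k+1}+O(D^{-1})$. Averaging proves the third. ∎

Choose the scales successively, each large enough that $z_0=D_np_0$ implies $|e_n|\ge D_n|p_n|/2$ on $\Omega_n$. Independently of all other variables, let $z_0=D_np_0$ with probability $1/(2n^2D_n^2)$ for each $n\ge1$, and let $z_0=0$ otherwise. Then $\mathbb E|z_0|^2\le|p_0|^2$, whereas

$$\mathbb E|e_n|^2\ge\frac{|p_n|^2}{16n^2}.$$

Together with (13), this proves (b). ∎

## Appendix E: Proof of Theorem 5

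We treat both filters together, reading $K^{(j)}$ as $K^{(0)}$ for the shared-gain filter. Define

$$\Delta_j=(K^{(j)}-K^{(0)})\big(h(x_{k+1})-\hat y_0\big).$$

By (8) and (10),

$$t_j-t_0=(I-K^{(j)}C)A(s_j-z_k)+K^{(j)}\nu_j+\Delta_j+O\big(\eta(1+|s_j-z_k|)\big). \tag{17}$$

We first show that, for a sufficiently small fixed $\alpha\in(0,1]$ and all sufficiently small $\eta$, the bound (4) holds up to time $n$ provided that

$$\max_j|\Delta_j|\le\alpha\quad\text{at every step }k<n. \tag{18}$$

The constants will not depend on $n$.

*Bounded covariances.* Choose $W\succ0$ with $\|F\|_W<1$. Apply Lemma 4 with a small fixed tolerance $\alpha_1$. For $\eta\le\eta_{\alpha_1}$ and $k\ge k_{\alpha_1}$, (17) gives $|t_j-t_0|_W\le\rho|s_j-z_k|_W+c$ with $\rho<1$. Hence

$$\sqrt{\operatorname{tr}(WP_{k+1})}\le\sqrt{\operatorname{tr}(WP^-_{k+1})}\le\rho\sqrt{\operatorname{tr}(WP_k)}+c .$$

The earlier steps obey the same inequality with a constant in place of $\rho$. Thus $P_k$, $P_k^-$ and, by Lemma 1(a), $\bar K$ are bounded independently of $\alpha$.

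*The inverse gain.* Now also let $\eta\le\eta_\alpha$. For $k\ge k_\alpha$, (9), (17) and (18) give

$$P^-_{k+1}=FP_kF^T+K_\infty RK_\infty^T+O(\alpha).$$

Since $|\chi|\le\alpha$, both $P_{k+1}$ and $\bar K$ are within $O(\alpha)$ of the result of one Kalman step from $P_k$ for the system $(F,G,K_\infty RK_\infty^T,\Sigma_\epsilon)$. This system is detectable and stabilizable because $F$ is Schur stable. Let $\bar K_\infty$ be its steady-state gain. By Lemma 3, for any $\alpha_2>0$ and all sufficiently small $\alpha$, we have $\|\bar K-\bar K_\infty\|\le\alpha_2$ after a deterministic time.

*The error.* By (17), $m^-_{k+1}=t_0-x_{k+1}+O(1)$. After that deterministic time, (11) and (12) give

$$m_{k+1}=(I-\bar K_\infty G)Fm_k+O\big((\alpha+\alpha_2)|m_k|+d_{k+1}\big).$$

The matrix $(I-\bar K_\infty G)F$ is Schur stable. Fixing $\alpha_2$ and then $\alpha$ small enough makes this recursion contractive in a suitable norm. The earlier steps satisfy $|m_{k+1}|\le c(|m_k|+d_{k+1})$. This bounds both $|m_k|$ and $|e_k|$ as in (4) for $k\le n$.

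For the shared-gain filter, $\Delta_j=0$. Thus (18) always holds, which proves (a).

For the original filter, (8) and (10) give $|\Delta_j|\le c\eta(|m_k|+d_{k+1})$. Suppose that $|m_0|,d_1,\dots,d_n\le c_2/\eta$. As long as (18) has held at the preceding steps, the bound just proved gives $|m_k|\le c\,c_2/\eta$. Therefore $|\Delta_j|\le c\,c_2\le\alpha$ at step $k$, if $c_2$ is small. By induction, (18) holds at every step $k<n$.

By Theorem 1, these bounds on $|m_0|,d_1,\dots,d_n$ hold when $\eta\le c_3$ and when $|u_0|$, $|m_0|$ and all noises up to time $n$ are at most $c_3/\eta$, for a small constant $c_3$. A union bound over the Gaussian noises proves (b). ∎
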